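# LOG-CONCAVITY IDENTIFIES INCENTIVES IN LOGIT ZERO-SUM STOPPING GAMES WITH A HIDDEN PERSISTENT STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of terminal incentives in a zero-sum stopping game with finitely many decision dates, when a demonstration shows only who stopped and when. Settlements are affine in a persistent state of any dimension, seen by both players but hidden from the observer. They also carry independent logistic shocks of nonincreasing scale, as in the discounted entropy-regularized game. The base settlements, shock scales, and state law are known. We prove that if the state law is log-concave, then every outcome distribution with full support is generated by exactly one vector of time-only transfers. Two converses make this a characterization. Every state law that is not log-concave fails to identify some stopping game. Among finite zero-sum game trees with perfect information and a common shock scale, only stopping games are identified under all log-concave laws. For strongly log-concave states, including Gaussians, and outcome probabilities bounded below, we also prove a polynomial stability bound with no explicit dependence on the state dimension. It yields finite-sample transfer certificates and a randomized polynomial-time recovery algorithm.

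## 1 INTRODUCTION

Two parties with opposite interests each hold the right to end a contract. An observer sees their decisions and wants to know which termination payments explain them. Anonymous (2026) answers this question for a scalar diffusion whose two stopping boundaries are observed. That construction needs access to the state. In many records the state has several components and is missing altogether: the parties know the circumstances of their contract, while the observer sees a date and the name of the party who ended it.

With one decision maker, a hidden state does not obstruct inversion. The expected value is convex in the transfers and its gradient is the outcome distribution. An opponent removes this structure. The value need not be convex in Max's transfers or concave in Min's, and raising what Min pays for stopping can make Min's stop more frequent, because Max then waits for it. The states that survive to each date also depend on all later transfers, so the transfers cannot be recovered one date at a time.

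We show that a different convexity is present. The value added by each stopping right is a *log-concave* function of all the payoffs. Averaging over a log-concave state preserves this property, and a log-concave function curves upward in at most one direction. Each right of Max therefore accounts for at most one positive eigenvalue of the Jacobian, and each right of Min for at most one negative eigenvalue. A strict form of this count excludes zero eigenvalues. Our contributions, for the logit model of Section 3, are:

- First, for a log-concave state in any dimension and any order of moves, the map from transfers to the law of who stopped and when is a diffeomorphism onto the open simplex (Theorem 1). No single-crossing or monotonicity condition is imposed on the settlements.
- Second, the result characterizes both log-concave laws (Theorem 2) and, at a common shock scale, stopping games among zero-sum trees (Theorem 3). It can also fail if the shock scales increase over time (Proposition 1).
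- Finally, for strongly log-concave states, we bound the inverse map polynomially in the horizon, the noise-scale ratios, and the reciprocal of the smallest outcome probability (Theorem 4). This gives certified transfer sets and polynomial-time recovery.

Our model differs from the diffusion model of Anonymous (2026) and does not contain it. Time is discrete, and the information that arrives during play is independent across dates.

## 2 RELATED WORK

**Inverse stopping design.** Kruse & Strack (2019) implement a given boundary for one agent and a scalar diffusion under single crossing. Anonymous (2026) treats two opposing players, subject to a global verification step. For stationary contacts, that paper proves injectivity on verified rectangles with strict residuals from the signs of a $2\times2$ Jacobian. Theorem 1 is a global counterpart for any number of transfers, with outcome frequencies in place of boundaries.

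**Inversion of choice probabilities.** Logit shocks in stopping models go back to Rust (1987). Hotz & Miller (1993) invert choice probabilities conditional on the state. Inversion of aggregate shares under hidden heterogeneity rests on substitution between alternatives (Berry, 1994; Berry et al., 2013) or on convex duality (Chiong et al., 2016). Both fail in our game.

**Inverse learning in games.** Liao et al. (2025) identify rewards in entropy-regularized zero-sum games with observed states. For partially observed play, Goktas et al. (2024) compute first-order stationary solutions of a fitting problem. Aguirregabiria & Mira (2019) identify games with finitely supported heterogeneity using exclusion restrictions. Honoré & de Paula (2010) and Abbring & Yu (2026) study identification from durations in timing games that are not zero-sum. Those econometric papers also estimate features of the heterogeneity, whose law we take as known. We know of no earlier global inversion theorem for a zero-sum stopping game with a multidimensional hidden state.

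**Log-concavity.** Our analytic tools are due to Prékopa (1973), Borell (1974), and Brascamp & Lieb (1976). Lemma 3 is a second-order relative of the equality case in Prékopa's theorem (Dubuc, 1977). Caplin & Nalebuff (1991) used log-concavity of demand to prove existence of price equilibria. The two-node case of our result was suggested by Busemann's inequality for log-concave functions (Ball, 1988). The new ingredients are Lemmas 1 and 2 and their use to determine an indefinite signature.

## 3 PROBLEM SETUP

**Forward stopping game.** There are decision nodes $i=1,\dots,n$ in chronological order. Node $i$ belongs to Max if $s_i=1$ and to Min if $s_i=-1$. The players own $n_+$ and $n_-$ nodes. A date at which both may stop contributes two nodes, with Max's listed first. Outcome $i\le n$ means that the owner of node $i$ stopped there, and outcome $n+1$ means that nobody stopped.

A state $X\in\mathbb R^d$ with law $\nu$ is drawn at the start and shown to both players. The base settlements are
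$$Z=z+\Gamma X\in\mathbb R^{n+1}.$$
A stop at node $i$ pays Max $\theta_i+Z_i+\tau_i\varepsilon_i$, and the horizon pays $Z_{n+1}$. Min receives the negative. The $\varepsilon_i$ are standard logistic variables, independent of each other and of $X$, and $\varepsilon_i$ is revealed at node $i$. Payments are in time-zero units, so running payoffs affine in $X$ are included in $Z$. Unless stated otherwise, the shock scales, or *temperatures*, satisfy
$$\tau_1\ge\tau_2\ge\dots\ge\tau_n>0. \tag{1}$$
This covers a constant temperature, with or without discounting.

Put $y=\theta+Z$, with $\theta_{n+1}=0$, and $c_i=1/\tau_i$. Backward induction gives a saddle point from every node and state. The values before the current shock is revealed are
$$V_{n+1}=y_{n+1},\qquad V_i=s_i\tau_i\log\big(e^{s_ic_iy_i}+e^{s_ic_iV_{i+1}}\big),\qquad V:=V_1. \tag{2}$$
Given $y$, the probabilities of stopping at a node once there, of reaching it, and of each outcome are
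$$\pi_i=\frac1{1+e^{-s_ic_i(y_i-V_{i+1})}},\qquad r_i=\prod_{j<i}(1-\pi_j),\qquad w_i=r_i\pi_i,\qquad w_{n+1}=r_{n+1}.$$
The entropy-regularized game has the same solution, which is the logit agent equilibrium of McKelvey & Palfrey (1998).

**Observed behavior and inverse objective.** The observer knows $\nu,z,\Gamma$, the owners, and the temperatures. Each episode reveals only its outcome, whose law is
$$P(\theta)=\mathbb E\,w(\theta+Z)\in\Delta:=\Big\{\mu\in(0,1)^{n+1}:\sum_i\mu_i=1\Big\}.$$
The goal is to recover $\theta\in\mathbb R^n$. We identify $\mathbb R^n$ with the subspace $\{y_{n+1}=0\}$. Adding the same amount to every payoff does not affect play, so we may assume $Z_{n+1}=0$, or normalize a different transfer, when convenient.

**Definition 1 (Identification).** *The game is identified if $P$ is injective.*

Let $H(\theta)$ be the Jacobian of $(P_1,\dots,P_n)$. Since $w=\nabla V$, it is symmetric. When $Z$ is integrable, it is the Hessian of the game value $G(\theta)=\mathbb E\,V(\theta+Z)$.

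If one player owns all nodes, $H$ is definite and the game is identified under every $\nu$. With two players, even the diagonal signs are ambiguous. For a Max node followed by a Min node, unit temperatures, and constant $X$,
$$H_{22}=(1-\pi_1)\,\pi_2\,\big(\pi_1\pi_2-(1-\pi_2)\big).$$

## 4 IDENTIFICATION UNDER LOG-CONCAVITY

A probability law is *log-concave* if it is a point mass or has a log-concave density on the affine hull of its support. Examples include all Gaussian laws and uniform laws on convex bodies. The argument has three steps, proved in Appendix A.

**Step 1: study the event that nobody stops.** The continuation values in (2) are in general neither convex nor concave. Their curvatures nevertheless combine with the right sign in the survival probability.

**Lemma 1 (Log-concave survival).** *Under (1), the function $J=-\log w_{n+1}$ is convex on $\mathbb R^{n+1}$. Its Hessian is positive definite on $\mathbb R^n$.*

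**Step 2: price the stopping rights one at a time.** Let $V^{[k]}$ be the value of the game truncated at $k$, in which reaching node $k$ ends play and pays $y_k$. List Max's nodes, followed by $n+1$, as $k_0<k_1<\dots<k_{n_+}=n+1$. Define
$$C=V^{[k_0]},\qquad D_l=V^{[k_l]}-V^{[k_{l-1}]},\qquad l=1,\dots,n_+ .$$
Thus $D_l$ is what Max gains from being allowed to pass at node $k_{l-1}$ and wait until $k_l$.

**Lemma 2 (Log-concave option values).** *Under (1),*
$$V=C+D_1+\dots+D_{n_+}, \tag{3}$$
*where $C$ is concave and each $D_l$ is positive and log-concave in $y$.*

**Step 3: average over the state and count directions.** If $\nu$ is log-concave, so is each $\varphi_l(\theta)=\mathbb E\,D_l(\theta+Z)$. Hence $H\preceq0$ on the subspace orthogonal to the $n_+$ vectors $\nabla\varphi_l$. This subspace has dimension at least $n_-$, and we show that the inequality is strict there. Exchanging the players gives a subspace of dimension at least $n_+$ on which $H$ is positive definite.

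**Theorem 1 (Global inversion).** *Assume (1) and let $\nu$ be log-concave. For every order of moves and all affine base settlements, $H(\theta)$ has exactly $n_+$ positive and $n_-$ negative eigenvalues at every $\theta$. The map $P:\mathbb R^n\to\Delta$ is a smooth diffeomorphism.*

Every law in $\Delta$ is therefore implemented by a unique pair of transfer schedules, one for each player. It also follows that, once every outcome has been observed, the likelihood has exactly one stationary point, which is its global maximum.

## 5 THE LIMITS OF IDENTIFICATION

We now show that none of the three structural hypotheses can be removed. Proofs are in Appendix B.

**The state law.** No density or moment assumption is made in the next statement.

**Theorem 2 (Characterization of state laws).** *A probability law $\nu$ on $\mathbb R^d$ identifies every stopping game with affine base settlements satisfying (1) if and only if it is log-concave. If it is not log-concave, identification fails in a game with unit temperatures and one Max node followed by $d$ Min nodes.*

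In particular, every finite mixture of two or more distinct point types fails to identify some game.

**The game tree.** Consider a finite binary tree whose internal nodes belong to Max or Min. Leaf $i$ pays $y_i=\theta_i+Z_i$, with $Z$ affine in $X$ and one transfer fixed at zero. At unit temperature, the two kinds of node combine the values of their children by
$$u\vee v=\log(e^u+e^v),\qquad u\wedge v=-\log(e^{-u}+e^{-v}).$$
The observer sees the leaf reached, which has law $P(\theta)=\mathbb E\nabla V(\theta+Z)$.

Both operations are associative, so we may merge adjacent nodes with the same owner. Call the tree a *stopping tree* if, after all such merges, each node has at most one child that is not a leaf. Such a tree has the same function $V$ as a stopping game.

**Theorem 3 (Characterization of stopping games).** *A zero-sum tree with a common temperature is identified for all log-concave laws and all affine base settlements if and only if it is a stopping tree. Every other tree fails for some affine settlements with a scalar standard Gaussian state.*

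**The temperatures.**

**Proposition 1 (Increasing temperatures).** *There is an unidentified stopping game with four nodes, a state uniform on a triangle, affine base settlements, and temperatures $(\tau,\tau,1,1)$ for some $\tau\in(0,1)$.*

In this example the state and the shocks are jointly log-concave. Theorem 1 therefore does not extend to arbitrary log-concave information revealed during play.

## 6 FROM EXACT LAWS TO CERTIFIED TRANSFER SETS

In this section we assume (1) and that $\nu$ is *strongly log-concave*: it has a density $e^{-\Phi}$ with $\Phi\in C^2(\mathbb R^d)$ and $\nabla^2\Phi\succeq I$. Every Gaussian model has this form after absorbing its covariance into $\Gamma$. Normalize $Z_{n+1}=0$ and choose payoff units with $\tau_n=1$. Write $|\cdot|$ for the Euclidean norm and set
$$\sigma=\|\Gamma\|_{\rm op},\qquad K=288\,n^6\,\tau_1^2\,(1+\sigma^2)^3 .$$
Proofs are in Appendix C.

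**Theorem 4 (Polynomial stability).** *Under these assumptions, if all coordinates of $P(\theta)$ are at least $\delta>0$, then every eigenvalue of $H(\theta)$ has absolute value at least $\delta^2/K$. If the coordinates of $P(\theta')$ are also at least $\delta$, then*
$$|\theta-\theta'|\le K\delta^{-2}\,|P(\theta)-P(\theta')|. \tag{4}$$

We have not optimized $K$. The bound gives an abstain-or-cover guarantee of the kind proposed by Anonymous (2026), here without any observation of the state.

**Corollary 1 (Certified transfer sets).** *Under the same assumptions, let $\hat\mu$ be the empirical law of $m$ independent outcomes generated by $\theta^\star$. For $\eta\in(0,1)$ put*
$$\epsilon_m=\frac{1+\sqrt{\log(1/\eta)}}{\sqrt m},\qquad \hat\delta=\min_i\hat\mu_i-\epsilon_m .$$
*Abstain if $\hat\delta\le0$. Otherwise report the ball with center $P^{-1}(\hat\mu)$ and radius $K\epsilon_m/\hat\delta^2$. With probability at least $1-\eta$, the procedure abstains or covers $\theta^\star$. On the same event it does not abstain if $\min_iP_i(\theta^\star)>2\epsilon_m$.*

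The same radius bounds the error in the game value at every state, since $V$ is 1-Lipschitz.

**Corollary 2 (Polynomial-time recovery).** *Assume in addition that $X$ is centered and can be sampled. Given $\mu\in\Delta$ with coordinates at least $\delta$, and $\epsilon,\eta\in(0,1)$, a randomized algorithm finds $P^{-1}(\mu)$ to within $\epsilon$ with probability at least $1-\eta$. Its number of samples and real operations, including exponentials and logarithms, is polynomial in $n,d,\tau_1,\sigma,1/\delta,1/\epsilon$, and $\log(1/\eta)$.*

## 7 CONCLUSION

In logit zero-sum stopping games with nonincreasing temperatures, a known log-concave law for the persistent state lets the observer recover both players' transfers from who stopped and when. No larger class of state laws has this property for all affine settlements. At a common temperature, no larger class of game trees has it either. Continuous time, unknown state laws, and sufficient conditions for multidimensional hidden states that evolve during play remain open here.

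## REFERENCES

J. H. Abbring and Y. Yu. Interdependent hitting times. arXiv:2606.06251, 2026.

V. Aguirregabiria and P. Mira. Identification of games of incomplete information with multiple equilibria and unobserved heterogeneity. *Quantitative Economics*, 10:1659–1701, 2019.

Anonymous. Recovering and certifying incentives in zero-sum stopping games. Submission to ICLR 2027, 2026.

K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 88:69–84, 1988.

S. Berry. Estimating discrete-choice models of product differentiation. *RAND Journal of Economics*, 25:242–262, 1994.

S. Berry, A. Gandhi, and P. Haile. Connected substitutes and invertibility of demand. *Econometrica*, 81:2087–2111, 2013.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22:366–389, 1976.

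A. Caplin and B. Nalebuff. Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica*, 59:25–59, 1991.

K. X. Chiong, A. Galichon, and M. Shum. Duality in dynamic discrete-choice models. *Quantitative Economics*, 7:83–115, 2016.

S. Dubuc. Critères de convexité et inégalités intégrales. *Annales de l'Institut Fourier*, 27:135–165, 1977.

D. Goktas, A. Greenwald, S. Zhao, A. Koppel, and S. Ganesh. Efficient inverse multiagent learning. *ICLR*, 2024. arXiv:2502.14160.

B. E. Honoré and Á. de Paula. Interdependent durations. *Review of Economic Studies*, 77:1138–1163, 2010.

V. J. Hotz and R. A. Miller. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 60:497–529, 1993.

T. Kruse and P. Strack. An inverse optimal stopping problem for diffusion processes. *Mathematics of Operations Research*, 44:423–439, 2019.

J. Liao, Z. Zhu, E. X. Fang, Z. Yang, and V. Tarokh. Decoding rewards in competitive games: Inverse game theory with entropy regularization. *ICML*, 2025. arXiv:2601.12707.

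R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for extensive form games. *Experimental Economics*, 1:9–41, 1998.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

J. Rust. Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica*, 55:999–1033, 1987.

**Appendix outline.** Appendix A proves the inversion theorem, Appendix B the converses, and Appendix C the quantitative results.

## A PROOF OF THE INVERSION THEOREM

**Proof roadmap.** We differentiate the recursion to obtain Lemmas 1 and 2. A strict form of Prékopa's theorem then excludes zero eigenvalues, and properness turns local into global invertibility.

We use three classical facts.

- **Borell.** Log-concave probability laws have all moments and are closed under affine images and weak limits.
- **Prékopa.** If $F(\theta,u)$ is jointly log-concave, then $\int F(\theta,u)\,m(du)$ is log-concave whenever $m$ is a log-concave probability law or Lebesgue measure on a convex set.
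- **Brascamp–Lieb.** If a probability law $\omega$ on a Euclidean space has density $e^{-\Psi}$, with $\Psi\in C^2$ and $\nabla^2\Psi\succ0$, then every $C^1$ function $u$ of finite variance satisfies
$$\operatorname{Var}_\omega u\le\mathbb E_\omega\langle(\nabla^2\Psi)^{-1}\nabla u,\nabla u\rangle. \tag{5}$$

For a symmetric matrix $M$, write $M(h,g)=\langle Mh,g\rangle$ and $M(h)=M(h,h)$. The vectors $e_i$ are the standard basis, and $\mathbf 1$ is the all-ones vector.

### A.1 Derivatives, survival, and option values

Set
$$a_i=e_i-\nabla V_{i+1},\qquad B_i=c_i\pi_i(1-\pi_i)\,a_ia_i^\top\succeq0 .$$
Differentiating (2) gives
$$\nabla V_i=\pi_ie_i+(1-\pi_i)\nabla V_{i+1},\qquad \nabla^2V_i=s_iB_i+(1-\pi_i)\nabla^2V_{i+1}. \tag{6}$$
Thus $\nabla V_{i+1}$ is a probability vector supported on $\{i+1,\dots,n+1\}$. The first $n$ coordinates of $a_1,\dots,a_n$ form a triangular basis of $\mathbb R^n$. All derivatives of $V$ of positive order are bounded, so $P$ is smooth. Iterating (6) yields
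$$\nabla V=w,\qquad \nabla^2V=\sum_i s_ir_iB_i. \tag{7}$$
Write $\operatorname{Var}_w(h)$ for the variance of $h_i$ when $i$ has law $w$. Conditioning on one decision at a time gives
$$\operatorname{Var}_w(h)=\sum_i r_i\pi_i(1-\pi_i)\langle a_i,h\rangle^2. \tag{8}$$

*Proof of Lemma 1.* Since $1-\pi_i=e^{-s_ic_i(V_i-V_{i+1})}$, we have $J=\sum_is_ic_i(V_i-V_{i+1})$. By (6),
$$\nabla^2(V_i-V_{i+1})=s_iB_i-\pi_i\sum_{j>i}s_j\frac{r_j}{r_{i+1}}B_j .$$
Consequently,
$$\nabla J=\sum_is_ic_i\pi_ia_i,\qquad \nabla^2J=\sum_j\lambda_jB_j,\qquad \lambda_j=c_j-s_j\sum_{i<j}s_ic_i\pi_i\frac{r_j}{r_{i+1}}. \tag{9}$$
The identity $\pi_i/r_{i+1}=1/r_{i+1}-1/r_i$ shows that $\sum_{i<j}\pi_ir_j/r_{i+1}=1-r_j$. By (1), $c_i\le c_j$ for $i<j$. Hence
$$0<c_jr_j\le\lambda_j\le2c_j. \tag{10}$$
Both claims follow. ∎

*Proof of Lemma 2.* Equation (3) telescopes. The game truncated at $k_0$ has only Min nodes, so $C$ is concave by (7).

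Fix $l\ge1$ and put $k=k_l$. Let $J_k$ be the function of Lemma 1 for the game truncated at $k$. By (7), $\partial V^{[k]}/\partial y_k=e^{-J_k}$.

Every node strictly between $k_{l-1}$ and $k$ belongs to Min. As $y_k\to-\infty$, the continuation value after node $k_{l-1}$ in this truncated game therefore tends to $-\infty$. The value at that node tends to $y_{k_{l-1}}$, so $V^{[k]}\to V^{[k_{l-1}]}$. It follows that
$$D_l(y)=\int_0^\infty e^{-J_k(y-te_k)}\,dt. \tag{11}$$
The integrand is positive and jointly log-concave in $(y,t)$. Prékopa's theorem completes the proof. ∎

### A.2 Strict log-concavity

Call a function on $\mathbb R^n$ *admissible* if it is $C^2$, its gradient and Hessian are bounded, and its Hessian is positive definite everywhere.

**Lemma 3.** *Let $\psi$ be admissible. Let $m$ be a log-concave probability law or a positive multiple of length measure on a half-line. If $\varphi(\theta)=\int e^{-\psi(\theta+x)}m(dx)$ is finite, then $-\log\varphi$ is admissible.*

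*Proof. Step 1 (differentiate).* Since $\psi$ is Lipschitz with bounded Hessian, we may differentiate twice under the integral. Fix $\theta$ and $h\ne0$. Let $\omega$ be the probability law proportional to $e^{-\psi(\theta+x)}m(dx)$, and set $A=\nabla^2\psi(\theta+x)$ and $u=\partial_h\psi(\theta+x)$. Then
$$-\partial_h\log\varphi=\mathbb E_\omega u,\qquad -\partial_h^2\log\varphi=\mathbb E_\omega A(h)-\operatorname{Var}_\omega u. \tag{12}$$
The boundedness claims follow. It remains to show that the second quantity is positive.

This is clear for a point mass. Otherwise, after a translation, $m$ has a log-concave density $p$ on a subspace $L$. Let $A_L$ be the restriction of the form $A$ to $L$, and let $\nabla_L$ be the gradient along $L$.

*Step 2 (the weak inequality).* For every $v$ in the span of $u$ and $C_c^1(L)$,
$$\mathcal B(v,v):=\mathbb E_\omega\langle A_L^{-1}\nabla_Lv,\nabla_Lv\rangle-\operatorname{Var}_\omega v\ge0. \tag{13}$$
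Indeed, if $p$ is smooth and positive, this follows from (5), because $-\log p$ adds a nonnegative Hessian. In general, convolve $p$ with a Gaussian on $L$ and let its variance tend to zero. The integrands in (13) are bounded and continuous, and $\psi$ is Lipschitz, so dominated convergence applies.

Since $\nabla u=Ah$,
$$\langle A_L^{-1}\nabla_Lu,\nabla_Lu\rangle=A(h)-\min_{g\in L}A(h-g).$$
Thus the second quantity in (12) is nonnegative. It can vanish only if $h\in L$ and $\mathcal B(u,u)=0$.

*Step 3 (exclude equality).* In that case (13) forces $\mathcal B(u,f)=0$ for all $f\in C_c^1(L)$. This says $\mathbb E_\omega\partial_hf=\operatorname{Cov}_\omega(u,f)$. Substituting $f=\chi e^{\psi(\theta+\cdot)}$, with $\chi\in C_c^\infty(L)$, gives
$$\int p\,\partial_h\chi=-(\mathbb E_\omega u)\int p\,\chi .$$
Hence $\partial_hp=(\mathbb E_\omega u)\,p$ in distributions. On almost every line parallel to $h$, the function $p$ is then a constant multiple of an exponential. This is impossible for a probability density and for the indicator of a half-line. ∎

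### A.3 Proof of Theorem 1

*Step 1 (negative directions).* Normalize $Z_{n+1}=0$. Each $D_l$ grows at most linearly, so $\varphi_l=\mathbb ED_l(\theta+Z)$ is finite. It is log-concave by Lemma 2 and Prékopa's theorem. Define
$$E=\{h\in\mathbb R^n:\partial_h\varphi_l(\theta)=0\text{ for }l=1,\dots,n_+\},\qquad\dim E\ge n_- . \tag{14}$$
For $h\in E$, Equation (3) gives
$$H(h)=\mathbb E\,\partial_h^2C+\sum_l\varphi_l\,\partial_h^2\log\varphi_l ,$$
and every term is nonpositive.

If $n_+=0$, then $H\prec0$ by (7). Otherwise consider the last term. The function $J$ is invariant under a common shift of all $n+1$ payoffs. On $\mathbb R^n$, Equation (11) therefore reads
$$D_{n_+}(y)=\int_0^\infty e^{-J(y+t\mathbf 1)}dt .$$
By (9)–(10), $J$ is admissible. Apply Lemma 3 first to this half-line and then to the law of $Z$. It gives $\nabla^2\log\varphi_{n_+}\prec0$. Thus $H$ is negative definite on $E$.

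*Step 2 (positive directions).* Exchanging all owners replaces $V(y)$ by $-V(-y)$. Apply Step 1 to that game with settlements $-Z$. It follows that $H$ is positive definite on a subspace of dimension at least $n_+$. Since $n_++n_-=n$, the signature is as claimed, and $P$ is a local diffeomorphism.

*Step 3 (properness).* Suppose $P_i(\theta)\ge\delta$ for all $i$. Choose $R$ with $\Pr(\|Z\|_\infty>R)\le\delta/2$. For each $i$ there is then a point $x^{(i)}$ with $\|x^{(i)}\|_\infty\le R$ and $w_i(\theta+x^{(i)})\ge\delta/2$.

Fix $i\le n$ and suppose $|\theta_j|\le M$ for all $j>i$. At these points, $|V_{i+1}|\le M+R+n\tau_1\log2$. We have $\pi_i\ge\delta/2$ at $\theta+x^{(i)}$ and $1-\pi_i\ge\delta/2$ at $\theta+x^{(n+1)}$. The two inequalities bound $\theta_i$ from opposite sides:
$$|\theta_i|\le M+2R+n\tau_1\log2+\tau_1\log(2/\delta).$$
Backward induction from $\theta_{n+1}=0$ shows that $P$ is proper.

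A proper local diffeomorphism between connected manifolds is a covering map. Since $\Delta$ is simply connected, $P$ is a diffeomorphism. ∎

## B PROOFS OF THE CONVERSES

### B.1 Proof of Theorem 2

Sufficiency is Theorem 1. Suppose $\nu$ is not log-concave.

*Step 1 (a game that probes the law).* Take one Max node followed by $d$ Min nodes, all at unit temperature. Denote the first outcome by $*$ and the others by $j=0,\dots,d$. Choose affinely independent $g_0,\dots,g_d\in\mathbb R^d$ with sum zero. For $R>0$, set $Z_*=0$ and $Z_j=R\langle g_j,X\rangle$. The equations
$$\theta_j-\theta_*=t-R\langle g_j,x\rangle$$
define linear coordinates $(t,x)\in\mathbb R^{1+d}$ on the transfers. In these coordinates,
$$V-y_*=\log\big(1+e^t\kappa(X-x)\big),\qquad \kappa(u)=\Big(\sum_je^{-R\langle g_j,u\rangle}\Big)^{-1}.$$
The kernel $\kappa$ is integrable, at most one, and has bounded derivatives of all orders. Let $F(t,x)=\mathbb E\log(1+e^t\kappa(X-x))$. Then
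$$\nabla F=\Big(\sum_jP_j,\;-R\sum_jP_jg_j\Big).$$
By affine independence, $\nabla F$ determines $P$. It suffices to show that $\nabla F$ is not injective.

*Step 2 (a first solution).* After normalization, $\rho(x)=\mathbb E\kappa(X-x)$ is the density of a law that converges weakly to $\nu$ as $R\to\infty$. So for some $R$ it is not log-concave. Fix this $R$ and a point $x_0$ at which $\nabla^2\log\rho$ has a positive eigenvalue. As $t\to-\infty$,
$$e^{-t}\nabla^2F(t,x_0)\longrightarrow\mathcal M[\rho](x_0),\qquad \mathcal M[\rho]:=\begin{pmatrix}\rho&\nabla\rho^\top\\ \nabla\rho&\nabla^2\rho\end{pmatrix}. \tag{15}$$
The Schur complement of the upper-left entry of $\mathcal M[\rho]$ is $\rho\nabla^2\log\rho$. Fix $t_0$ so negative that the corresponding Schur complement of $\nabla^2F(t_0,x_0)$ has a positive eigenvalue.

Let $(q,\xi)=\nabla F(t_0,x_0)$ and define
$$T(x)=\min_t\{F(t,x)-qt\}-\langle\xi,x\rangle .$$
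Here $\partial_t^2F>0$ and $\partial_tF$ ranges over $(0,1)$. The minimizer is therefore unique and smooth in $x$. Critical points of $T$ correspond to solutions of $\nabla F=(q,\xi)$. The Hessian of $T$ at $x_0$ is the Schur complement just considered, so $x_0$ is not a maximum.

*Step 3 (a second solution).* Put $M(x)=\max_j\langle g_j,x\rangle$, which lies between two positive multiples of $|x|$. Test the minimum with $t=RM(x)$. If $p_j>0$ are the outcome probabilities at $(t_0,x_0)$, then
$$-qt-\langle\xi,x\rangle=-R\sum_jp_j\big(M(x)-\langle g_j,x\rangle\big)\le-R(d+1)(\min_jp_j)M(x).$$
For this $t$, the integrand defining $F$ is at most $\log2+RM(x)$. It is also at most $\log(1+e^{RM(X)})$, which does not depend on $x$. Dominated convergence gives $F(RM(x),x)=o(|x|)$.

Hence $T(x)\to-\infty$ as $|x|\to\infty$. The maximum of $T$ is attained at some $x_1\ne x_0$, which gives a second solution. ∎

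### B.2 Orientation

In this subsection a game is any binary tree with arbitrary positive temperatures. A stopping game is a special case. The determinant of $H$ does not depend on which transfer is normalized. Call $\theta$ *reversed* if $(-1)^{n_-}\det H(\theta)<0$, where $n_-$ counts Min nodes.

Deleting a leaf also removes its parent, whose other subtree takes the parent's place.

**Lemma 4.** *Suppose $Z$ has all exponential moments. If the game, or a game obtained from it by deleting leaves, has a reversed point, then it is not identified.*

*Proof.* Consider adding a leaf $*$. A subtree with value $V_S$ is replaced by a node of sign $s$ and temperature $\tau$ that chooses between the subtree and the new leaf. With $\zeta=e^{s\theta_*/\tau}$, its value is
$$V_S+s\tau\log\big(1+\zeta e^{s(Z_*-V_S)/\tau}\big).$$
The exponential moments make the new expected value smooth in $(\theta,\zeta)$ up to $\zeta=0$. Its $\zeta$-derivative there is $s\,b(\theta)$ with $b(\theta)>0$, because the root value is strictly increasing in $V_S$. Since $\partial_{\theta_*}=(s\zeta/\tau)\partial_\zeta$, the new Hessian is
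$$\begin{pmatrix}H+O(\zeta)&O(\zeta)\\O(\zeta)&s\zeta b/\tau^2+O(\zeta^2)\end{pmatrix}.$$
If $\det H\ne0$ and $\zeta$ is small, the sign of the determinant is multiplied by $s$.

Restoring the deleted leaves one at a time therefore produces a reversed point of the full game. Building the same game from a single leaf, whose empty determinant is one, produces a point with $(-1)^{n_-}\det H>0$. Thus $\det H$ takes both signs. An injective continuous map on a connected open subset of $\mathbb R^n$ has constant local degree, so $P$ is not injective. ∎

### B.3 Proof of Theorem 3

Rescale the common temperature to one. Stopping trees are covered by Theorem 1.

*Step 1 (reduce to four leaves).* In any other tree, some merged node has two children that are not leaves. Both belong to the opponent and have at least two children. After exchanging the players if necessary, deleting all but four leaves gives
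$$V=(y_1\wedge y_2)\vee(y_3\wedge y_4).$$
Here $n_-=2$. By Lemma 4, it suffices to find a point with $\det H<0$.

*Step 2 (compute the determinant).* Let $X$ be standard Gaussian. Choose the transfers and settlements so that
$$y=y(u)=(u,\;4L-u,\;2u+4L,\;0),\qquad u=RX .$$
As in (7), $\nabla^2V$ has one term for each node. That term is the product of the owner's sign, the probability of reaching the node, the factor $\pi(1-\pi)$, and the outer square of the difference between its children's gradients. Each term decays exponentially in $|u|$. Hence, as $R\to\infty$,
$$\sqrt{2\pi}\,R\,H\to\int\nabla^2V(y(u))\,du .$$

Now let $L\to\infty$. Each factor $\pi(1-\pi)$ decays exponentially, uniformly in $L$, away from the following ties.

- The root has ties at $u=-4L,\,0,\,4L$, between the leaf pairs $(1,3)$, $(1,4)$, $(2,4)$. Each has slope difference one.
- The Min nodes have ties at $u=2L$ and $u=-2L$, each with slope difference two. At its tie, each node is reached with probability tending to one.

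The integral of the logistic factor across a tie tends to the reciprocal of the slope difference. With $h_4=0$, the limiting form is therefore
$$(h_1-h_3)^2+h_1^2+h_2^2-\tfrac12(h_1-h_2)^2-\tfrac12h_3^2 .$$
Its determinant is
$$\det\begin{pmatrix}3/2&1/2&-1\\1/2&1/2&0\\-1&0&1/2\end{pmatrix}=-\frac14 .$$
Choosing $L$ large and then $R$ large gives a reversed point. ∎

### B.4 Proof of Proposition 1

Take owners Min, Max, Max, Min, and set $Z_1=Z_2=0$. The value after the first two nodes is $U=y_3\vee(y_4\wedge y_5)$. It satisfies $U(y+c\mathbf 1)=U(y)+c$.

*Step 1 (choose the triangle).* In the plane $y_3=-\log2$, the set $\{U\ge0\}$ is the strictly convex set $\{e^{-y_4}+e^{-y_5}\le2\}$. Take three distinct points $p_1,p_2,p_3$ on its boundary. Then $U>0$ on their triangle except at the vertices, and $\langle\nabla U(p_i),p_j-p_i\rangle>0$ for $j\ne i$. Both properties survive small moves of the vertices within the surface $\{U=0\}$.

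The gradients $v_i=\nabla U(p_i)$ are distinct probability vectors. On the surface, the first coordinate of $\nabla U$ is $e^{y_3}$. Moving $p_3$ slightly out of the plane therefore makes $v_1,v_2,v_3$ linearly independent. Let $\tilde Z=(Z_3,Z_4,Z_5)$ be uniform on the resulting triangle.

*Step 2 (three corners).* Define $\rho_0(x)=\Pr\{U(x+\tilde Z)<0\}$. Suppose $x$ is small and all $u_i(x):=U(x+p_i)$ are negative. The event then consists of three small corners of the triangle. Along each ray from $p_i$, the implicit function theorem shows that the corner has length $-u_i(x)$ times a smooth positive function. Integrating over the rays gives
$$\rho_0(x)=\sum_ib_i(x)\,u_i(x)^2,$$
with $b_i$ smooth and positive near zero.

Put $Q=2\sum_ib_i(0)v_iv_i^\top\succ0$. At $x=-\alpha\mathbf 1$, with $\alpha>0$ small,
$$\rho_0=\tfrac12\alpha^2Q(\mathbf 1)+O(\alpha^3),\qquad\nabla\rho_0=-\alpha Q\mathbf 1+O(\alpha^2),\qquad\nabla^2\rho_0=Q+O(\alpha).$$
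In the notation of (15), $\det\mathcal M[\rho_0]=-\frac12\alpha^2Q(\mathbf 1)\det Q+O(\alpha^3)$. Fix $\alpha$ so that this is negative.

*Step 3 (restore the first two nodes).* Let $f_\tau$ be the density of $\tau\varepsilon_1$, and set
$$\rho_\tau(x)=\mathbb E\frac1{1+e^{U(x+\tilde Z)/\tau}}=\int\rho_0(x-c\mathbf 1)f_\tau(c)\,dc .$$
As $\tau\to0$, this converges to $\rho_0$ in $C^2$ near $-\alpha\mathbf 1$. To see this, split $f_\tau$ with a fixed smooth cutoff around zero. The inner part averages $\rho_0$ over a region where it is smooth. The outer part contributes the expectation of a function of $U$ whose $C^2$ norm tends to zero. Fix a small $\tau$ with $\det\mathcal M[\rho_\tau](-\alpha\mathbf 1)<0$.

Normalize $\theta_2=0$, and put $t=\theta_1/\tau$ and $x=(\theta_3,\theta_4,\theta_5)$. By (2),
$$G=\tau t-\tau\,\mathbb E\log\Big(1+\frac{e^t}{1+e^{U(x+\tilde Z)/\tau}}\Big).$$
As $t\to-\infty$, the $4\times4$ matrix $-\tau^{-1}e^{-t}\nabla^2_{t,x}G$ tends to $\mathcal M[\rho_\tau]$. Thus $\det H<0$ somewhere. Since $n_-=2$, Lemma 4 applies. ∎

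## C PROOFS OF STABILITY AND RECOVERY

### C.1 Proof of Theorem 4

Fix $h$ in the subspace $E$ of (14), with $\|h\|_\infty=1$. We bound $-H(h)$ from below.

*Step 1 (bounds on the option values).* Here $1/\tau_1\le c_i\le1$, $|a_i|^2\le2$, and $|\langle a_i,g\rangle|\le2\|g\|_\infty$. By (9)–(10), every truncated game satisfies $\nabla^2J_k\preceq nI$ and $|\partial_gJ_k|\le2n\|g\|_\infty$.

Put $\psi_l=-\log D_l$ and $A_l=\nabla^2\psi_l$. Differentiating (11), as in (12), and using Lemma 2 gives
$$0\preceq A_l\preceq nI,\qquad|\partial_g\psi_l|\le2n\|g\|_\infty .$$
Also $|\partial_gD_l|\le2\|g\|_\infty$, since $D_l$ is a difference of two game values. Equation (3) gives
$$\nabla^2V=S-N,\qquad S=\sum_lD_l\nabla\psi_l\nabla\psi_l^\top\succeq0,\qquad N=\sum_lD_lA_l-\nabla^2C\succeq0 .$$

*Step 2 (a gap in the variance inequality).* Let $\omega_l$ be the law proportional to $D_l(\theta+z+\Gamma x)\,\nu(dx)$. Its potential has Hessian at least $I+\Gamma^\top A_l\Gamma$. Because $h\in E$, the function $\partial_h\psi_l$ has mean zero under $\omega_l$. Its gradient in $x$ is $\Gamma^\top A_lh$.

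For $M=A_l^{1/2}\Gamma$ we have $\|M\|_{\rm op}^2\le n\sigma^2$, and therefore
$$M(I+M^\top M)^{-1}M^\top\preceq\beta I,\qquad\beta=\frac{n\sigma^2}{1+n\sigma^2}.$$
Inequality (5) yields $\mathbb E_{\omega_l}(\partial_h\psi_l)^2\le\beta\,\mathbb E_{\omega_l}A_l(h)$. Multiplying by $\varphi_l$ and summing gives $\mathbb ES(h)\le\beta\,\mathbb EN(h)$. Hence
$$-H(h)\ge\frac{1-\beta}{1+\beta}\,\mathbb E(S+N)(h)=\frac{\mathbb E(S+N)(h)}{1+2n\sigma^2}. \tag{16}$$

*Step 3 (a pointwise lower bound).* At a fixed $y$, define $g\in\mathbb R^n$ by the triangular system $\langle a_i,g\rangle=s_i\langle a_i,h\rangle$. It satisfies $|g_i|\le\max_{j>i}|g_j|+2$, so $\|g\|_\infty\le2n$. By (7)–(8),
$$\nabla^2V(h,g)\ge\operatorname{Var}_w(h)/\tau_1,\qquad|\nabla^2V(g)|\le\|g\|_\infty^2 .$$
Step 1 gives $S(g)\le4n^2\|g\|_\infty^2$. Thus
$$(S+N)(g)=2S(g)-\nabla^2V(g)\le36n^4 .$$
Cauchy–Schwarz gives $(S-N)(h,g)^2\le(S+N)(h)\,(S+N)(g)$. Therefore
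$$(S+N)(h)\ge\frac{\operatorname{Var}_w(h)^2}{36n^4\tau_1^2}. \tag{17}$$

*Step 4 (pass to the observed law).* Equations (7)–(8) imply $\nabla^2V(h,f)^2\le\operatorname{Var}_w(h)\operatorname{Var}_w(f)$ for every $f$. Since $\operatorname{Var}_w(f)\le|f|^2$, we obtain $|\nabla^2V\,h|^2\le\operatorname{Var}_w(h)$. Applying (5) to $\nu$ gives
$$\operatorname{Var}\langle w(\theta+Z),h\rangle\le\sigma^2\,\mathbb E\operatorname{Var}_w(h).$$
Some coordinate of $h$ has absolute value one and $h_{n+1}=0$. By the law of total variance,
$$\delta/2\le\operatorname{Var}_{P(\theta)}(h)\le(1+\sigma^2)\,\mathbb E\operatorname{Var}_w(h). \tag{18}$$
Combine (16)–(18) with Jensen's inequality, $1+2n\sigma^2\le2n(1+\sigma^2)$, and $|h|^2\le n$. The result is
$$-H(h)\ge\delta^2|h|^2/K .$$

By the Courant–Fischer theorem, at least $n_-$ eigenvalues are at most $-\delta^2/K$. Exchanging the players shows that the other $n_+$ are at least $\delta^2/K$.

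Finally, every point on the segment from $P(\theta)$ to $P(\theta')$ has coordinates at least $\delta$. Integrating the derivative of $P^{-1}$ along this segment proves (4). ∎

### C.2 Proof of Corollary 1

We have $\mathbb E|\hat\mu-P(\theta^\star)|\le m^{-1/2}$, and one observation changes this norm by at most $\sqrt2/m$. McDiarmid's inequality gives $|\hat\mu-P(\theta^\star)|\le\epsilon_m$ with probability at least $1-\eta$. On this event, both laws have coordinates at least $\hat\delta$, and $\hat\delta\ge\min_iP_i(\theta^\star)-2\epsilon_m$. Apply (4). ∎

### C.3 Proof of Corollary 2

For $t\in[0,1]$, let $P^t$ be the outcome map for settlements $z+t\Gamma X$, and put $f_t=\frac12|P^t-\mu|^2$. The algorithm starts at $t=0$ and increases $t$ to one, correcting the transfers by gradient steps.

*Step 1 (initialization).* At $t=0$ the solution is explicit. Set $\pi_i=\mu_i/\sum_{j\ge i}\mu_j$ and solve backward:
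$$y_i=V_{i+1}+s_i\tau_i\log\frac{\pi_i}{1-\pi_i}.$$

*Step 2 (correction).* Let $\lambda=\delta^2/(4K)$. Wherever $|P^t-\mu|\le\delta/2$, Theorem 4 gives $|\nabla f_t|^2\ge2\lambda^2f_t$.

Each $w_i$ is a product of at most $n$ factors whose first two derivatives are bounded by an absolute constant. Hence $\|\nabla^2f_t\|\le L$ everywhere, for some $L\ge1$ of order $n^3$.

Put $\epsilon'=\lambda\epsilon/2\le\delta/8$. Take a gradient step of size $1/L$, using a gradient estimate with error at most $\lambda\epsilon'$. The new point $\theta^+$ satisfies
$$f_t(\theta^+)\le f_t(\theta)-\frac{|\nabla f_t(\theta)|^2}{2L}+\frac{\lambda^2\epsilon'^2}{2L}.$$
In the region above, this implies
$$f_t(\theta^+)-\tfrac12\epsilon'^2\le\Big(1-\frac{\lambda^2}L\Big)\Big(f_t(\theta)-\tfrac12\epsilon'^2\Big).$$
The iterates therefore stay in that region. After $O(L\lambda^{-2}\log(1/\epsilon'))$ steps, they satisfy $|P^t-\mu|\le\sqrt2\,\epsilon'\le\delta/4$.

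*Step 3 (continuation and sampling).* Equations (7)–(8) give $\|\nabla^2V\|\le1$, and (5) gives $\mathbb E|\Gamma X|\le\sigma\sqrt n$. Thus $|P^t-P^{t'}|\le\sigma\sqrt n\,|t-t'|$. Increasing $t$ by at most $\delta/(4(1+\sigma)\sqrt n)$ keeps the current point in the region of Step 2. After the correction at $t=1$, Equation (4) bounds the transfer error by $\sqrt2\,\epsilon'/\lambda\le\epsilon$.

Both $P^t$ and its Jacobian are expectations of bounded functions computed from (2) and (6). Use fresh samples at each step. By Hoeffding's inequality and a union bound, polynomially many samples give all the required gradient accuracies with probability at least $1-\eta$. ∎
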